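# Shift Closure in Simplex-Constrained Data-Driven Predictive Control: A Brownian Limit Law for the Length of Random Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tube-based scheme of Wang and Angeli predicts with convex combinations of noisy data windows, and it uses a tail-coverage condition to shift these predictions. We ask how long an experiment must be before *any* nonempty family of such predictions is closed under shifting. This happens exactly when no linear function of a data window increases strictly along the record. Under the other design conditions of the scheme, an enlarged quadratic program then retains its closed-loop guarantees. We determine the required length for experiments with stabilizing feedback whose excitation and noise are bounded, i.i.d., and have a joint density. Tail coverage takes exponentially many samples in the horizon $L$, whereas shift closure takes linearly many. The closure time has no sharp threshold: divided by $L$, it converges in law to a nondegenerate functional of Brownian motion. The limit depends only on the dimensions and on the Jordan blocks of the plant at the eigenvalue one. For zero-mean excitation and noise, we obtain the corresponding law for the time at which the convex hull of the Hankel columns captures the origin.

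## I. Introduction

The fundamental lemma [2] allows a Hankel matrix of measured data to replace the model of a linear system. Predictive controllers built on it [3], [4] optimize over combinations of the Hankel columns, and large coefficients amplify the noise in those columns. Wang and Angeli [1] prevent this amplification by confining the coefficients to the unit simplex.

This restriction interferes with the usual proof of recursive feasibility, since a shifted prediction may leave the convex hull of the columns. In [1] the last data window is therefore required to be a convex combination of the earlier ones. A random experiment is shown to achieve this *tail coverage* eventually, but the dependence on the horizon is not determined. A later extension to parameter-varying systems uses a scaled simplex and another coverage condition [5]. Set-invariance certificates for data-enabled predictive control are studied in [6].

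For independent points, such questions are well understood. Wendel's formula [7] shows that the hull of $N$ symmetric i.i.d. points in general position in $\mathbb R^d$ captures the origin at the sharp threshold $N\sim2d$. Bounds for arbitrary i.i.d. laws are given in [8], and the positions of random walks are treated in [9], [10]. These results do not cover overlapping windows, whose entries are repeated. A separation problem for sliding windows, with labels given by the next sample, was studied numerically in [11]. We know of no earlier limit theorem for absorption by the hull of Hankel columns.

In this paper, we ask for the weakest condition on the data that permits a shift argument within the simplex, and for the time that a random experiment needs to meet it. The condition is the feasibility of one linear program, and it suffices for control. Our main result is the limit law of the time. In the generic case, the limit is determined by the shortest range of shifts of a Brownian path that can be averaged into a straight line on a unit interval. Unlike Wendel's threshold, the transition extends over all normalized data lengths above the dimension count.

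The difficulty is that closure is a system of exact equations whose number grows with $L$, while a Brownian approximation describes only low frequencies. We prove a uniform estimate showing that a filter with nonnegative output cannot be concentrated at high frequencies.

Section II fixes the setting. Section III characterizes shift closure and gives the controller. Section IV proves the limit law, Section V gives examples, and Section VI concludes. The filter estimate is proved in the Appendix.

## II. Preliminaries

### A. Notation

The unit simplex of $\mathbb R^N$ is $\Delta^N$, and $s_{[a,b]}:=\operatorname{col}(s_a,\dots,s_b)$. The forward shift is $\mathsf z$, and $\nabla:=\mathsf z-1$. The Lebesgue measure of a set $U$ is $|U|$. A dyadic integer is a power of two. Positive constants $c,C$ may change between occurrences and never depend on $L$.

### B. Problem Setup

Consider the unknown plant
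$$x_{k+1}=Ax_k+Bu_k,\qquad \hat x_k=x_k+w_k,\qquad w_k\in\mathcal W,$$
with $n$ states and $m$ inputs. Let $K$ be a gain for which $F:=A+BK$ is Schur, and put $p:=m+n$.

The offline record is $q_i:=\operatorname{col}(u_i^d,\hat x_i^d)\in\mathbb R^p$, $0\le i<T$. For a horizon $1\le L<T$, the Hankel matrix $H$ has the $N:=T-L$ columns $q_{[a,a+L]}$, $0\le a<N$. Its first and last $L$ block rows are $H_-$ and $H_+$, and $\mathcal H:=H\Delta^N$.

The optimal control problem (OCP) of [1] predicts
$$Hg=\operatorname{col}(u^{\rm p}_0,z_0,\dots,u^{\rm p}_L,z_L),\qquad g\in\Delta^N.$$
It minimizes positive definite quadratic stage and terminal costs subject to $z_0-\hat x_k\in\mathcal E$, tightened state and input constraints, and $z_L\in\mathcal Z_f$. The applied input is $u^{\rm p}_0+K(\hat x_k-z_0)$.

By the *design conditions* we mean Assumptions 1–6 of [1], together with its invariance condition on $\mathcal E$, its gain certificate, and its choice of terminal weight. Tail coverage [1, Assumption 7] is the further requirement
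$$H_-h=q_{[T-L,T-1]}\quad\text{for some }h\in\Delta^N.\tag{1}$$
Under these conditions, Theorems 1–3 of [1] give recursive feasibility, constraint satisfaction, and practical input-to-state stability (ISS). Their proofs use (1) only to produce, from an optimizer $g$, a coefficient $g^+\in\Delta^N$ with
$$H_-g^+=H_+g.\tag{2}$$

### C. Available Data

The probabilistic results concern the experiment of [1, Algorithm 2].

**Assumption 1.** The data are generated by $u_i^d=K\hat x_i^d+v_i^d$ from a deterministic initial state in a fixed bounded set. The vectors $\zeta_i:=\operatorname{col}(v_i^d,w_i^d)$ are bounded and i.i.d., with a Lebesgue density on $\mathbb R^p$.

The plant, the gain, and the law of $\zeta_i$ are fixed as $L$ varies. The plant equations read
$$\Gamma(\mathsf z)q=R(\mathsf z)\zeta,\qquad \Gamma(z):=\begin{bmatrix}I&-K\\-B&zI-A\end{bmatrix},\quad R(z):=\begin{bmatrix}I&0\\0&zI-A\end{bmatrix},\tag{3}$$
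and $\det\Gamma(z)=\det(zI-F)$. Every finite record is an invertible affine image of the corresponding $\zeta_i$, so it has a joint density.

**Lemma 1.** Consider a square matrix with entries $e^{(c)}_{a+l}$, whose rows are indexed by distinct integers $a$ and whose columns are indexed by distinct pairs $(c,l)$, $1\le c\le p$. Its determinant is a nonzero polynomial in the variables $e^{(c)}_i$.

*Proof.* Choose $M$ so that the numbers $l+cM$ are distinct, and set $e_i^{(c)}=\exp((i+cM)^2/2)$. After scaling rows and columns, the entries are $\exp(a(l+cM))$. This generalized Vandermonde matrix is nonsingular. ∎

## III. Shift Closure and Predictive Control

### A. Characterization of Shift Closure

**Definition 1.** A set $\mathcal G\subseteq\Delta^N$ is *shift-closed* if every $g\in\mathcal G$ admits some $g^+\in\mathcal G$ satisfying (2).

Let $\mathcal K^1$ be the space of constant windows $\operatorname{col}(s,\dots,s)\in\mathbb R^{p(L+1)}$, and let $\mathcal K^0:=\{0\}$.

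**Theorem 1.** For any record, $\Delta^N$ is shift-closed if and only if (1) holds. Moreover, the following are equivalent:

1. There is a nonempty shift-closed set.
2. $\mathcal H\cap\mathcal K^1\ne\varnothing$.
3. No $b\in\mathbb R^{pL}$ makes $b^\top q_{[a,a+L-1]}$ strictly increasing over $a=0,\dots,N$.

*Proof.* Sufficiency of (1) is shown in [1, Theorem 1]. Necessity follows by taking $g$ to be the last unit vector.

Statement 2 says that $(H_+-H_-)\pi=0$ for some $\pi\in\Delta^N$. It is equivalent to statement 3 by Gordan's alternative, and it makes $\{\pi\}$ shift-closed. If statement 3 fails, every shift (2) increases $b^\top H_-g$ by at least a fixed positive amount. This function is bounded on $\Delta^N$, so statement 1 fails. ∎

### B. Predictive Control Without Tail Coverage

Fix $M\ge0$ and $j\in\{0,1\}$. Define $\mathrm{OCP}^j$ by adding variables $g^1,\dots,g^M\in\Delta^N$ to the OCP, with $g^0:=g$ and
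$$H_-g^{i+1}=H_+g^i\quad(0\le i<M),\qquad Hg^M\in\mathcal K^j.\tag{4}$$
The chain (4) extends the prediction to $L+M+1$ samples. For $j=1$ the cost is unchanged. For $j=0$ it is the sum of the stage costs of all these samples. Both problems are convex quadratic programs. The free constant endpoint adapts the artificial steady state of [12].

Let $\mathcal G_M^j$ be the set of initial elements of chains (4).

**Theorem 2.** Suppose the design conditions hold. Tail coverage is not assumed.

(a) $\mathrm{OCP}^j$ is feasible for some measurement if and only if $\mathcal H\cap\mathcal K^j\neq\varnothing$. In that case, the set of states at which it is feasible for every measurement error has nonempty interior.

(b) From these states, the closed loop is recursively feasible and satisfies the constraints on $u_k$ and $x_{k+1}$ for all $k\ge0$. For $j=1$, the practical ISS estimate of [1, Theorem 3] holds. For $j=0$,
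$$\limsup_{k\to\infty}\|x_k\|_2\le\max_{e\in\mathcal E}\|e\|_2+\max_{w\in\mathcal W}\|w\|_2.$$

(c) If $\mathcal K^j$ meets the interior of $\mathcal H$, then every shift-closed $\mathcal G$ satisfies $H\mathcal G\subseteq\operatorname{cl}\bigcup_MH\mathcal G_M^j$.

*Proof.* (a) Necessity is immediate. Conversely, let $H\pi\in\mathcal K^j$ have constant value $(u,z)$. In the notation of [1], Assumption 5 gives $u-Kz\in\mathcal V$, so $z=Fz+\omega$ with $\omega\in\Omega$. Hence $z=\sum_{i\ge0}F^i\omega\in\mathcal M_\infty\subseteq\mathcal Z_f$, and Assumption 6 gives all tightened constraints. The constant chain is thus feasible whenever $z-\hat x\in\mathcal E$. Invariance of $\mathcal E$ implies $\mathcal W\oplus(-\mathcal W)\subseteq\mathcal E$, so every $x\in z-\mathcal W$ qualifies.

(b) Deleting the first element of a chain and repeating its last gives another chain, whose initial element satisfies (2). The proofs in [1] therefore apply. For $j=0$, this operation deletes the first sample and appends zero. The optimal value decreases by at least the first stage cost, so the optimal $z_0$ tends to zero. The bound follows from $z_0-x_k-w_k\in\mathcal E$.

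(c) Successive shifts of $g\in\mathcal G$ generate a bounded sequence $(s_i)$ whose windows $\omega_i$ lie in $\mathcal H$. Let $\bar\omega\in\mathcal K^j\cap\operatorname{int}\mathcal H$ have constant value $\bar s$. For $0<\theta<1$, put
$$\theta_i:=\theta(1-i/M)_+,\qquad s_i':=\bar s+\theta_i(s_i-\bar s).$$
The $i$th window of $s'$ is within $O(1/M)$ of $(1-\theta_i)\bar\omega+\theta_i\omega_i$. This point has distance at least $(1-\theta)\operatorname{dist}(\bar\omega,\partial\mathcal H)$ from $\partial\mathcal H$. For large $M$, the windows of $s'$ therefore define a chain (4). Let $M\to\infty$ and then $\theta\to1$. ∎

For a growing record, define
$$\tau_L^j:=\min\{T>L:\ \mathcal H\cap\mathcal K^j\ne\varnothing\}.$$
No nonempty shift-closed set exists before $\tau_L^1$. No infinite chain of shifts has finite total cost before $\tau_L^0$, because its windows would tend to zero. Both times are nondecreasing in $L$.

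**Remark 1.** Under Assumption 1, the hypothesis of Theorem 2(c) holds almost surely for all $T\ge\tau_L^j+p$. By Lemma 1, the columns of $H$ are almost surely in general linear position, as are those of $H_+-H_-$. By Carathéodory's theorem, the origin is interior to either hull whenever it belongs to that hull. This settles $j=0$. For $j=1$, it gives a constant window in the relative interior of $\mathcal H$, and it forces $N\ge pL+1$ at time $\tau^1_L$. After $p$ more samples, $\mathcal H$ is full-dimensional by Lemma 1 applied to $\nabla q$.

## IV. Data Length of Random Experiments

### A. Tail Coverage

Let $\tau_L^{\rm tail}$ be the first length at which (1) holds. The inner-product argument of stochastic separation theory [13] shows that it is exponentially large.

**Proposition 1.** Under Assumption 1, $\mathbb P\{\tau_L^{\rm tail}\le T\}\le T^2e^{-cL}$.

*Proof.* Let $s_i$ be the centered first coordinate of $v_i^d=u_i^d-K\hat x_i^d$. Tail coverage at length $b+L$ implies
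$$\sum_{\ell<L}s_{a+\ell}s_{b+\ell}\ge\sum_{\ell<L}s_{b+\ell}^2\quad\text{for some }a<b.$$
The left side is a sum of bounded martingale differences. The right side is a sum of bounded i.i.d. variables with positive mean. Apply the Azuma–Hoeffding inequality to both sides at the level $L\,\mathbb Es_0^2/2$, and sum over the pairs $(a,b)$. ∎

### B. The Limit Law

For a continuous path $X$ and a compactly supported probability measure $\gamma$, write
$$X_\gamma(s):=\int X(r+s)\,\gamma(dr).$$
For $\mathbf d\in\mathbb N_0^p$, let $\mathcal P_{\mathbf d}$ be the space of $\mathbb R^p$-valued polynomials whose $c$th coordinate has degree at most $d_c$. With $W$ a standard Brownian motion in $\mathbb R^p$, define
$$\Theta(\mathbf d):=\inf\{t\ge0:\ W_\gamma|_{[0,1]}\in\mathcal P_{\mathbf d}\text{ for some probability measure }\gamma\text{ on }[0,t]\}.$$
By weak compactness, a finite infimum is attained, and $\{\Theta(\mathbf d)\le t\}$ is closed in path space.

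Let $\kappa_1\ge\dots\ge\kappa_p$ be the sizes of the Jordan blocks of $A$ at the eigenvalue one, padded with zeros.

**Theorem 3.** Let Assumption 1 hold and let $j\in\{0,1\}$. If $j=0$, assume also $\mathbb E\zeta_0=0$. Put $\Theta:=\Theta(j+\kappa_1,\dots,j+\kappa_p)$.

(a) As $L\to\infty$,
$$\tau_L^j/L\ \longrightarrow\ 1+\Theta$$
in distribution, and all moments converge.

(b) There is $c>0$ such that $\mathbb P\{\tau_L^j>T\}\le2e^{-cT/L}$ for all $L$ and $T$.

(c) Almost surely $p\le\Theta<\infty$. Moreover, $0<\mathbb P\{\Theta\le t\}<1$ for every $t>p$.

We first state the filter estimates, then prove (c), and finally prove (a) and (b).

### C. Uniform Estimates for Filters

A *filter* is a compactly supported function of bounded variation. For $X\in L^2_{\rm loc}(\mathbb R;\mathbb R^p)$, its output is
$$(\mathcal C_X\xi)(r):=-\int X(r+s)\,d\xi(s).$$
A jump $e$ of $X$ at time $t$ contributes $e\,\xi(t-r)$. We use two cases:

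- A *vector filter* has values in $\mathbb R^p$. The product is the inner product, and $(p_{\rm in},p_{\rm out}):=(p,1)$.
- A *scalar filter* has a vector output, and $(p_{\rm in},p_{\rm out}):=(1,p)$.

The operator $\mathcal C_X$ commutes with convolution by even kernels. For $\xi^h:=\xi(\cdot-h)$, it satisfies $\mathcal C_X\xi^h=(\mathcal C_X\xi)(\cdot+h)$.

A *grid* consists of a mesh $\delta$ with $1/\delta\in\mathbb N$ and two finite unions $U,V$ of cells $[i\delta,(i+1)\delta]$ such that
$$p_{\rm in}|U|\le p_{\rm out}|V|.$$
Put $\nu:=p_{\rm in}|U|/\delta$. In both $L^2(U)$ and $L^2(V)$, let $\Pi_k$ be the orthogonal projection onto functions that are polynomials of degree less than $k$ on each cell. The matrix $M_k(X):=\Pi_k\mathcal C_X\Pi_k$ maps filters on $U$ to outputs on $V$. Let $D_k(X)$ be the product of its $\nu k$ singular values.

In this subsection, $W$ is a two-sided Brownian motion with nonsingular covariance. Extend $(\zeta_i)$ to an i.i.d. sequence on $\mathbb Z$. The *rescaled walk* is the step path that vanishes at zero and jumps by $L^{-1/2}(\zeta_i-\mathbb E\zeta_0)$ at $i/L$.

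**Lemma 2.** Fix a grid. Almost surely, $D_k(W)\ge k^{-2\nu k}$ for all large dyadic $k$. Moreover,
$$\mathbb P\{D_k(X_L)\ge(kL)^{-2\nu k}\text{ for all dyadic }k\}\to1\tag{5}$$
if $X_L$ is the rescaled walk and $L\delta\in\mathbb N$. The same holds if $X_L=f_L+W/L$ with deterministic $f_L$.

**Definition 2.** Paths $X_L$, indexed by an infinite set of positive integers, *converge regularly* to $X$ on a grid if:

- $\|X_L-X\|_{L^2(U+V)}=O(L^{-1/6})$;
- $D_k(X)\ge k^{-2\nu k}$ for all large dyadic $k$;
- for large $L$, $D_k(X_L)\ge(kL)^{-2\nu k}$ for all dyadic $k\ge(\log L)^{3/2}$.

In particular, the constant sequence $X_L=W$ converges regularly almost surely.

**Proposition 2.** Let $X_L$ converge regularly to $X$. Let $U_0\subset\operatorname{int}U$ be compact, and let $V_0\supset V$ be bounded and open. There are even smooth probability densities $\phi_k$, with supports shrinking to zero, and numbers $k_0,L_0$ such that
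$$\|\phi_k*\xi\|_2\le e^{2k^{6/7}}\|\mathcal C_{X_L}\xi\|_{L^1(V_0)}\tag{6}$$
for all dyadic $k\ge k_0$, all $L\ge L_0$, and all filters $\xi$ supported in $U_0$. If $\xi$ is also a step function of mesh $1/L$, then
$$\|\xi\|_2\le e^{L^{0.95}}\|\mathcal C_{X_L}\xi\|_{L^1(V_0)}.\tag{7}$$

Lemma 2 and Proposition 2 are proved in the Appendix. The constant in (6) does not depend on $L$, and this yields both uniqueness and compactness.

**Corollary 1.** Almost surely, the following statements hold.

(i) If $\xi$ is a nonzero smooth filter and $\mathcal C_W\xi=0$ on an open set $O$, then $p_{\rm out}|O|\le p_{\rm in}|\operatorname{supp}\xi|$.

(ii) If $W_\gamma$ is a polynomial on an interval $J$, then $|\operatorname{supp}\gamma|\ge p|J|$.

*Proof.* There are countably many grids, so Lemma 2 holds on all of them at once. If (i) fails, some grid has $\operatorname{supp}\xi\subset\operatorname{int}U$ and $V\subset O$. Then (6) gives $\phi_k*\xi=0$ for all large $k$, whence $\xi=0$.

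For (ii), convolve $\gamma$ with a smooth density supported in $[-\varepsilon,\varepsilon]$, and differentiate more times than the degree of the polynomial. The result is a nonzero scalar filter whose output vanishes on $J$ shortened by $2\varepsilon$. Apply (i) and let $\varepsilon\to0$. ∎

**Corollary 2.** In the setting of Proposition 2, let $I\supset\overline{V_0}$ be an open interval, and let $X_L\to X$ in $L^2$ on bounded subsets of $I+U$. Let $\xi_L$ be vector filters supported in $U_0$, with outputs $Y_L:=\mathcal C_{X_L}\xi_L$. Suppose that $\|Y_L\|_{L^1(V_0)}=1$ and that $Y_L\ge-o(1)$ locally uniformly on $I$.

For every small $\varepsilon>0$, there is an even smooth probability density $\phi$ on $[-\varepsilon,\varepsilon]$ such that a subsequence of $\phi*\xi_L$ converges in $C^1$ to a nonzero smooth filter $\xi$. It satisfies $(\mathcal C_X\xi)(r)\ge0$ whenever $[r-\varepsilon,r+\varepsilon]\subset I$.

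*Proof.* Take $\phi=\phi_k*\phi_k$ with $k$ large and fixed. By (6), every derivative of $\phi*\xi_L$ is uniformly bounded, so the Arzelà–Ascoli theorem gives a smooth limit $\xi$. The outputs $\phi*Y_L$ converge locally uniformly to $\mathcal C_X\xi$, which gives the sign. Their integrals over $V_0+[-\varepsilon,\varepsilon]$ are at least $1-o(1)$, so $\xi\neq0$. ∎

### D. The Limit Variable

*Proof of Theorem 3(c).* Corollary 1(ii) gives $\Theta\ge p$.

Let $d=j+\kappa_1$. Wiener measure has full support. Hence, with positive probability, the $(d+1)$th difference of the first coordinate of $W$, with step $1/(d+1)$, is positive at every starting point in $[0,t]$. Every average of this difference is then positive, so $\mathbb P\{\Theta>t\}>0$.

Since $\Theta\le\Theta(\mathbf 0)$, it remains to prove that $\Theta(\mathbf 0)$ is finite and is at most $t$ with positive probability for $t>p$.

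**(i) Separation.** Suppose that no $X_\gamma$, with $\gamma$ on $[0,t]$, is constant on $[0,1]$. These averages form a compact convex subset of $C([0,1];\mathbb R^p)$. By the Hahn–Banach theorem, there is a vector measure $\mu$ on $[0,1]$, of total mass zero, with $\int X(r+s)^\top\mu(ds)<0$ for $0\le r\le t$. Its distribution function is a filter on $[0,1]$ whose output is positive on $[0,t]$.

**(ii) Finiteness.** If $\Theta(\mathbf 0)=\infty$, step (i) gives filters whose outputs under $\mathcal C_W$ are positive on $[0,L]$, for every $L$. Normalize them and apply Corollary 2 with
$$X_L=W,\qquad U=[-1,2],\qquad V=[2,2+3p],\qquad I=(0,\infty).$$
We obtain a nonzero smooth $\xi$ on $U$ with $\mathcal C_W\xi\ge0$ on $[1,\infty)$.

The paths $s\mapsto W(3i+s)-W(3i-1)$ on $U$, $i\ge1$, are i.i.d. Almost surely, they are dense among the continuous paths vanishing at $-1$. Hence $\int f^\top\xi'\le0$ for every such path $f$. This forces $\xi=0$, a contradiction.

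**(iii) Values near $p$.** Suppose that $\Theta(\mathbf 0)>t$ almost surely for some $t>p$. Let $U=[-\delta,1+\delta]$ consist of $D$ cells. For small $\delta$, there is an interval $V\subset I:=(0,t)$ of $pD+1$ cells. Let $S$ be the step path whose $c$th coordinate jumps at $i\delta$ by
$$\mathbf 1\{i\equiv cD\bmod(pD+1)\}-\frac1{pD+1}.$$
The operator $\mathcal C_S:L^2(U)\to L^2(V)$ reflects each cell and then applies a $(pD+1)\times pD$ matrix $E$; see (11). The columns of $E$ are distinct unit vectors with their means subtracted. Thus $\mathcal C_S$ is injective, every output has integral zero over $V$, and $D_k(S)=\det(E^\top E)^{k/2}$. In particular, no nonzero filter on $U$ has nonnegative output on $V$.

Choose smooth $f_L$ within $1/L$ of $S$ in $L^2(I+U)$, and put $X_L=f_L+W/L$. By the Cameron–Martin theorem, the hypothesis of step (i) holds almost surely for $W+Lf_L$, and hence for $X_L$. By Lemma 2, almost surely a subsequence of $X_L$ converges regularly to $S$. Corollary 2 then gives a nonzero filter on $U$ with $\mathcal C_S\xi\ge0$ on $V$, a contradiction. ∎

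### E. Convergence of the Data Length

*Proof of Theorem 3(a) and (b).* We identify the polynomial space and couple the data to Brownian motion. We then prove the two inequalities for the limit, and finally the tail bound.

**(i) Polynomial modes.** Let $\mathcal S$ be the space of polynomials $P=\operatorname{col}(P_v,P_w)$ with $\nabla^{j+1}R(\mathsf z)P=0$. Let $\mathcal P$ be the span of their leading monomials.

The defining equation says that $\deg P_v\le j$ and that $Q:=\nabla^{j+1}P_w$ satisfies $\nabla Q=(A-I)Q$. The polynomial solutions are $Q(\ell)=\sum_i\binom\ell i(A-I)^ix$, with $x$ in the generalized eigenspace at one. Thus leading coefficients are arbitrary in degrees at most $j$. In degree $j+1+i$, they span
$$\{0\}\times\bigl(\ker(A-I)\cap\operatorname{im}(A-I)^i\bigr).$$
These subspaces are nested and have dimensions $\#\{c:\kappa_c>i\}$.

Let $W$ now have the covariance $\Sigma\succ0$ of $\zeta_0$. Choose a $\Sigma^{-1}$-orthonormal basis adapted to the nested subspaces. In this basis, $W$ is standard and $\mathcal P=\mathcal P_{(j+\kappa_1,\dots,j+\kappa_p)}$. We may therefore define $\Theta$ from $W$ and $\mathcal P$.

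A basis of $\mathcal S$ adapted to degree has independent leading monomials. Moreover, $L^{-\deg P}P(L\,\cdot)$ tends to the leading monomial of $P$. Hence the spaces $\{P(L\,\cdot):P\in\mathcal S\}$ converge to $\mathcal P$.

**(ii) Coupling.** The first $l$ partial sums of bounded centered i.i.d. vectors can be coupled to a Brownian motion with almost-sure error $o(l^{1/3})$ [14]. After rescaling, we can place one $W$ and, for each $L$, a copy of the experiment on a common probability space. On any prescribed bounded interval, the rescaled walks then satisfy
$$\mathbb P\{\sup|X_L-W|\le L^{-1/6}\}\to1.\tag{8}$$
By the reverse Fatou lemma, to bound the upper limit of the probabilities of a sequence of events, it suffices to consider outcomes on which they occur infinitely often together with the event in (8). We may also include the event in (5).

**(iii) Early closure.** Suppose that $\tau_L^j\le(1+t)L$ along such a sequence. Choose $g$ with $Hg\in\mathcal K^j$, and let $\gamma_L$ have mass $g_a$ at $a/L$. Along a subsequence, $\gamma_L$ converges weakly to a probability measure $\gamma$ on $[0,t]$. Put
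$$\Xi_\ell:=\sum_ag_aX_L((a+\ell)/L).$$
Then $\Xi_\ell-W_\gamma(\ell/L)\to0$ uniformly for $0\le\ell\le L$. By (3),
$$\nabla^{j+1}R(\mathsf z)\Xi_\ell=0,\qquad0\le\ell\le L-3.$$
Here the mean of $\zeta$ is removed by differencing if $j=1$, and it is zero if $j=0$.

Let $\chi$ be the characteristic polynomial of $A$ with all factors $z-1$ removed, normalized by $\chi(1)=1$. The range of $\chi(A)$ is the generalized eigenspace at one. Hence $\chi(\mathsf z)\Xi$ agrees with an element of $\mathcal S$ for $0\le\ell\le L-n-3$. It has the same limit $W_\gamma$, so step (i) gives $W_\gamma|_{[0,1]}\in\mathcal P$. Therefore
$$\limsup_L\mathbb P\{\tau_L^j\le(1+t)L\}\le\mathbb P\{\Theta\le t\}.\tag{9}$$

**(iv) Late closure gives a limiting filter.** Let $t>p$ and let $\varepsilon$ be small. Put $U_0=[-\varepsilon,1]$ and $I=(\varepsilon,t-\varepsilon)$. Since $|I|>p|U_0|$, there are a grid and a set $V_0$ as in Corollary 2. Restrict $L$ to multiples of $1/\delta$, and suppose that $\tau_L^j>(1+t)L$ along a regularly convergent sequence.

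Separation of $\mathcal H$ from $\mathcal K^j$ gives a unit vector $b=\operatorname{col}(b_0,\dots,b_L)\perp\mathcal K^j$ with
$$b^\top q_{[a,a+L]}>0,\qquad0\le a<\lfloor tL\rfloor.$$
The transfer matrix $G:=\Gamma^{-1}R$ is proper and stable. Put $b(z)=\sum_\ell b_\ell z^\ell$ and expand $b(z)^\top G(z)=\sum_{i\le L}\beta_i^\top z^i$. For some $\varrho<1$, we have $\|\beta_i\|_2\le C\varrho^{|i|}$ when $i<0$, and
$$b^\top q_{[a,a+L]}=\sum_i\beta_i^\top(\zeta_{a+i}-\mathbb E\zeta_0)+O(\varrho^a).$$
For $j=1$, centering is permitted because $b(1)=0$.

On the unit circle, $\|b(z)\|_2^2\le L+1$. Hence arcs of total length $c/L$ around the unit-modulus eigenvalues of $A$ carry at most half of the energy of $b$. Elsewhere $\|G(z)^{-1}\|_2\le CL^n$. Parseval's identity gives $\|\beta\|_2\ge cL^{-n}$.

Define
$$\xi_L:=\alpha_L\sum_{1-\varepsilon L\le i\le L}\beta_i\,\mathbf 1_{((i-1)/L,\,i/L]},$$
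with $\alpha_L>0$ chosen so that $Y_L=\mathcal C_{X_L}\xi_L$ has unit norm in $L^1(V_0)$. By (7), this is possible and $\alpha_L\le e^{o(L)}$. For almost every $r\in I$, with $a=\lfloor rL\rfloor$,
$$Y_L(r)=\alpha_LL^{-1/2}\bigl(b^\top q_{[a,a+L]}+O(e^{-cL})\bigr)\ge-o(1).$$
Corollary 2 gives a nonzero smooth limit $\xi$ of $\phi*\xi_L$. It is supported in $[-2\varepsilon,1+\varepsilon]$, and $Y:=\mathcal C_W\xi\ge0$ on $[2\varepsilon,t-2\varepsilon]$.

We also have
$$\int\xi^\top P'=0\qquad\text{for all }P\in\mathcal P.\tag{10}$$
To see this, take $P\in\mathcal S$. The polynomial $G(\mathsf z)\nabla P$ is annihilated by $\nabla^j$. Since $b\perp\mathcal K^j$, it follows that $\sum_i\beta_i^\top(\nabla P)(i+x)=0$ for every real $x$. Average this identity over $x$ and bound the exponentially small truncated tail. This gives
$$\int(\phi*\xi_L)(s)^\top L^{1-\deg P}(\nabla P)(Ls)\,ds\to0.$$
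The limit is (10) for the leading monomial of $P$, and these monomials span $\mathcal P$.

**(v) The filter excludes an averaging measure.** Suppose that a probability measure $\gamma$ on $[3\varepsilon,t-3\varepsilon]$ makes $W_\gamma$ agree with an element of $\mathcal P$ on $[-3\varepsilon,1+3\varepsilon]$. The space $\mathcal P$ is translation invariant, so (10) gives
$$\int Y(r+h)\,\gamma(dr)=-\int W_\gamma(s+h)^\top\xi'(s)\,ds=0,\qquad|h|\le\varepsilon.$$
Since $Y$ is continuous and nonnegative there, it vanishes on the open set $\operatorname{supp}\gamma+(-\varepsilon,\varepsilon)$. By Corollary 1(ii), this set has measure at least $p(1+6\varepsilon)>p|\operatorname{supp}\xi|$. This contradicts Corollary 1(i).

No such $\gamma$ therefore exists. By Brownian scaling and stationarity of increments, this event has probability $\mathbb P\{\Theta>(t-6\varepsilon)/(1+6\varepsilon)\}$.

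Monotonicity of $\tau_L^j$ in $L$ removes the restriction on $L$, at the cost of an arbitrarily small decrease of $t$. Letting this decrease and $\varepsilon$ tend to zero gives
$$\limsup_L\mathbb P\{\tau_L^j>(1+t)L\}\le\mathbb P\{\Theta\ge t\}.$$
For $t\le p$ this inequality is trivial. Together with (9), it proves convergence in distribution.

**(vi) Tails.** The argument allows the initial state to vary with $L$ in a bounded set. All states reached during the experiment lie in one bounded set. Since $\Theta<\infty$, there are integers $t_1,L_1$ such that $\mathbb P\{\tau_L^j>t_1L\}\le1/2$ for all $L\ge L_1$ and all these initial states.

The columns of a subrecord are columns of the full record. Applying the Markov property to consecutive subrecords gives $\mathbb P\{\tau_L^j>it_1L\}\le2^{-i}$. Monotonicity covers $L<L_1$. This proves (b), and the moments converge by uniform integrability. ∎

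**Remark 2.** The rank tests in [1, Algorithm 2] hold almost surely from $T_0=(m+1)(L+n+1)-1$ on, because the record has a density. Replacing its tail-coverage test by $\mathcal H\cap\mathcal K^j\neq\varnothing$ gives the stopping time $\max(T_0,\tau_L^j)$. Since $T_0/L\to m+1<p+1$, the limit law is unchanged.

## V. Examples

### A. A Scalar Plant

For the plant $x_{k+1}=1.1x_k+0.5u_k$ used in [1], we have $p=2$ and $\kappa=(0,0)$. Under Assumption 1, $\tau_L^1/L$ converges in law to $1+\Theta(1,1)$, for every stabilizing gain and every noise level.

With zero-mean $\zeta_i$, the limit of $\tau_L^0/L$ is $1+\Theta(0,0)$. Treating the columns as independent symmetric points would predict the constant $5$. The true limit has essential infimum $3$ and unbounded support.

### B. A Double Integrator

For a single-input double integrator, $p=3$ and $\kappa=(2,0,0)$. The limit of $\tau_L^1/L$ is $1+\Theta(3,1,1)$. One coordinate of the Brownian average may be cubic, while the other two must be affine.

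### C. Sensor Drift

A bound on the noise alone cannot ensure closure. For the scalar plant, take $w_i^d=\eta2^{-i}$ with $\eta>0$ arbitrarily small. For every input,
$$\hat x_{i+1}^d-1.1\hat x_i^d-0.5u_i^d=-0.6\,\eta\,2^{-i}$$
is strictly increasing. By Theorem 1, no record admits a nonempty shift-closed set when $L\ge2$.

## VI. Conclusion

A shift argument within the simplex is possible exactly when the hull of the data windows contains a constant window. For stabilized experiments with bounded i.i.d. excitation and noise having a density, this takes a number of samples linear in the horizon, while tail coverage takes exponentially many. The normalized time has a nondegenerate Brownian limit.

We have not found a closed form for this limit, and the constant in the tail bound is not explicit. We have also not quantified the size of the feasible region at linear data lengths, or the chain length $M$ needed in Theorem 2(c).

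## Appendix: Proofs of the Filter Estimates

### A. Proof of Lemma 2

Let $S$ be a step path with jumps $e_i$ at $i\delta$. For $0<x<\delta$,
$$(\mathcal C_S\xi)(a\delta+x)=\sum_le_{a+l+1}\,\xi((l+1)\delta-x).\tag{11}$$
In cellwise orthonormal Legendre bases, $M_k(S)=E\otimes\operatorname{diag}(\pm1)$. Here $E=(e_{a+l+1})$, with $a$ ranging over the cells of $V$ and $l$ over those of $U$.

By Lemma 1, applied to $E$ or its transpose, we can choose finitely many jumps so that some $\nu\times\nu$ minor of $E$ is $\pm1$. The corresponding minor of $M_k(X+sS)$ is then, up to sign, a monic polynomial of degree $\nu k$ in $s$. Its modulus is at most $D_k(X+sS)$ by the Cauchy–Binet formula.

Pólya's inequality [15] states that a monic polynomial of degree $d$ has modulus at most $\eta^d$ on a real set of measure at most $4\eta$. Hence, for every $X$,
$$|\{s:D_k(X+sS)\le\eta^{\nu k}\}|\le4\eta.\tag{12}$$

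*The walk.* Condition on all $\zeta_i$ except those at the jumps of $S$. The remaining variables have a fixed joint density with bounded support. Moving them in the direction $(e_i)$ adds multiples of $L^{-1/2}S$ to $X_L$, up to a constant. Apply (12) with $\eta=(kL)^{-2}$, sum over $k$, and use Fubini's theorem. The exceptional values form a set of Lebesgue measure $O(L^{-3/2})$, uniformly in the conditioning. Its probability tends to zero by absolute continuity.

*Brownian paths.* The entries of $M_k(X)$ have the form $-\int X\theta'$. Here $\theta$ is a convolution of two basis functions, so it is continuous and has degree less than $2k$ on each cell. Evaluation of such a polynomial at the left end of a cell is represented by a kernel of $L^2$ norm $2k/\sqrt\delta$, as its Legendre expansion shows. Spreading each jump of $S$ by this kernel gives an absolutely continuous path $S_k$ with
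$$M_k(S_k)=M_k(S),\qquad\|S_k'\|_2\le Ck.$$
The Gaussian coefficient of $W$ in the direction $S_k$ is independent of the remainder of $W$, and it has density at most $Ck$. For deterministic $f$ and $\alpha>0$, (12) therefore gives
$$\mathbb P\{D_k(f+\alpha W)\le\eta^{\nu k}\}\le Ck\eta/\alpha.$$
For the first claim, take $\alpha=1$ and $\eta=k^{-2}$, and use the Borel–Cantelli lemma. For (5), take $\alpha=1/L$ and $\eta=(kL)^{-2}$, and sum over dyadic $k$. ∎

### B. An Estimate at One Scale

By the Markov and Nikolskii inequalities, cellwise polynomials $\psi$ of degree less than $k$ satisfy $\|\psi\|_\infty\le Ck\|\psi\|_2$ and have total variation at most $Ck^2\|\psi\|_2$. Move the derivative from $\xi$ to $\psi$ in $\langle\psi,\mathcal C_X\xi\rangle$. For filters supported in $U$, this gives
$$\|\Pi_k\mathcal C_X\xi\|_2\le Ck^2\|X\|_{L^2(U+V)}\|\xi\|_2,\qquad\|\Pi_kY\|_2\le Ck\|Y\|_{L^1(V)}.\tag{13}$$

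**Lemma 3.** Suppose that $D_k(X)\ge e^{-k\lambda}$, where $1\le\log k\le\lambda\le k$. If $\operatorname{supp}\xi+[-\varepsilon,\varepsilon]\subseteq U$, then
$$\|\xi\|_2\le e^{C\sqrt{k\lambda}}\max_{|h|\le\varepsilon}\bigl(\|\Pi_k\mathcal C_X\xi^h\|_2+\|\xi^h-\Pi_k\xi^h\|_2\bigr).\tag{14}$$
The constant $C$ depends only on the grid, on $\varepsilon$, and on a bound for $\|X\|_{L^2(U+V)}$.

*Proof.* The idea is that one filter with small output produces, through its translates, many small singular values.

Normalize $\|\xi\|_2=1$, and denote the maximum in (14) by $\eta$. Put $r=\lceil\sqrt{k\lambda}\rceil\le k$ and $h=\varepsilon/r$. For $f\in\mathbb R^r$, let $\xi_f:=\sum_{i<r}f_i\xi^{ih}$.

Mahler's inequality [16] gives
$$\|f\|_1\|g\|_1\le2^{\deg f+\deg g}\|fg\|_2$$
for the coefficient norms of polynomials. For each $s\in[0,h)$, every coordinate of the sequence $(\xi(s+ih))_i$ is supported on at most $Cr$ consecutive indices. The corresponding sequence for $\xi_f$ is its convolution with $f$. Applying the inequality, squaring, and integrating over $s$ yields
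$$\|\xi_f\|_2\ge e^{-Cr}\|f\|_1.$$
The filters $\xi_f$ thus form an $r$-dimensional space on which
$$\|\Pi_k\mathcal C_X\xi_f\|_2+\|\xi_f-\Pi_k\xi_f\|_2\le\eta e^{Cr}\|\xi_f\|_2.$$

If $\eta e^{Cr}\ge1/2$, we are done. Otherwise $\|\Pi_k\xi_f\|_2\ge\|\xi_f\|_2/2$. By (13), $M_k(X)$ then has at least $r$ singular values bounded by $\eta e^{C'r}$, and all its singular values are at most $Ck^2$. Therefore
$$e^{-k\lambda}\le(\eta e^{C'r})^re^{Ck\lambda}.$$
Since $k\lambda\le r^2$, this gives $\eta\ge e^{-C''r}$. ∎

### C. Proof of Proposition 2

Choose $\varepsilon$ with $U_0+[-2\varepsilon,2\varepsilon]\subseteq U$ and $V+[-2\varepsilon,2\varepsilon]\subseteq V_0$.

**(i) Uniformity in $L$.** We claim that, for large $L$ and large dyadic $k$, (14) holds for $X_L$ with the factor $e^{k^{6/7}}$.

If $k\ge(\log L)^{3/2}$, apply Lemma 3 with $\lambda=2\nu\log(kL)\le Ck^{2/3}$. The exponent is $O(k^{5/6})$.

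If $k<(\log L)^{3/2}$, apply Lemma 3 to $X$ with $\lambda=2\nu\log k$. The factor is at most $e^{k^{3/5}}$. By (13), replacing $X$ by $X_L$ changes the right side by at most
$$Ce^{(\log L)^{9/10}}(\log L)^3L^{-1/6}\|\xi\|_2\le\|\xi\|_2/2.$$
Absorbing this term proves the claim.

**(ii) Kernels.** We use the classical construction of smooth kernels by infinite convolution [17, Section 1.3]. Put $c_0=1/(20\operatorname{diam}(U)^2)$. Let $\rho_k$ be the probability density proportional to $e^{-c_0kt^2}\mathbf 1\{|t|\le k^{-1/20}\}$, and define
$$\phi_k:=\rho_k*\rho_{2k}*\rho_{4k}*\cdots.$$
This density is even and smooth, and it is supported in $|t|\le Ck^{-1/20}$.

On $|t|\le\operatorname{diam}U$, the Taylor polynomial of $e^{-c_0kt^2}$ of degree $k-2$ has error at most $(e/10)^{k/2}$. Hence $\rho_k$ is uniformly within $Ce^{-ck^{9/10}}$ of a polynomial of degree less than $k$ on this interval. Since $\phi_k=\rho_k*\phi_{2k}$, we obtain
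$$\|(I-\Pi_k)(\phi_k*\xi)^h\|_2\le Ce^{-ck^{9/10}}\|\phi_{2k}*\xi\|_2,\qquad|h|\le\varepsilon.$$

**(iii) Iteration.** Put $n_k=\|\phi_k*\xi\|_2$ and $y=\|\mathcal C_{X_L}\xi\|_{L^1(V_0)}$. Applying step (i) to $\phi_k*\xi$, and using (13) and step (ii), gives
$$n_k\le Ce^{k^{6/7}}\bigl(ky+e^{-ck^{9/10}}n_{2k}\bigr).$$
Since $9/10>6/7$, the numbers $a_k:=e^{-2k^{6/7}}n_k$ satisfy $a_k\le(y+a_{2k})/2$ for all large dyadic $k$, uniformly in $L$ and $\xi$. They are bounded by $\|\xi\|_2$. Iteration gives $a_k\le y$, which is (6).

**(iv) Step filters.** Comparison with the untruncated Gaussians gives
$$\bigl|\hat\phi_k(\omega)-e^{-\omega^2/(2c_0k)}\bigr|\le Ce^{-ck^{9/10}}.$$
Take a dyadic $k\in[L^{1.1},2L^{1.1})$. Then $\hat\phi_k(\omega)\ge e^{-CL^{0.9}}$ for $|\omega|\le\pi L$. A step function of mesh $1/L$ has at least the fraction $4/\pi^2$ of its energy in this band. Hence $n_k\ge e^{-CL^{0.9}}\|\xi\|_2$. Since $k^{6/7}=o(L^{0.95})$, (6) implies (7). ∎

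## References

[1] C. Wang and D. Angeli, "Tube-based robust data-driven predictive control for linear time-invariant systems," arXiv:2604.15252, 2026.

[2] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, 2005.

[3] J. Coulson, J. Lygeros, and F. Dörfler, "Data-enabled predictive control: In the shallows of the DeePC," in *Proc. Eur. Control Conf.*, 2019.

[4] J. Berberich, J. Köhler, M. A. Müller, and F. Allgöwer, "Data-driven model predictive control with stability and robustness guarantees," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[5] C. Wang and D. Angeli, "Tube-based robust data-driven predictive control for linear parameter-varying systems with noisy data," arXiv:2611.31545, 2026.

[6] D. O'Neill, R. Drummond, and P. R. Baldivieso-Monasterios, "Feasibility certificates for DeePC: A set invariance approach," arXiv:2611.20220, 2026.

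[7] J. G. Wendel, "A problem in geometric probability," *Math. Scand.*, vol. 11, 1962.

[8] S. Hayakawa, T. Lyons, and H. Oberhauser, "Estimating the probability that a given vector is in the convex hull of a random sample," *Probab. Theory Related Fields*, vol. 185, 2023.

[9] K. Tikhomirov and P. Youssef, "When does a discrete-time random walk in $\mathbb R^n$ absorb the origin into its convex hull?" *Ann. Probab.*, vol. 45, 2017.

[10] Z. Kabluchko, V. Vysotsky, and D. Zaporozhets, "Convex hulls of random walks, hyperplane arrangements, and Weyl chambers," *Geom. Funct. Anal.*, vol. 27, 2017.

[11] M. Schröder, W. Kinzel, and I. Kanter, "Training a perceptron by a bit sequence: Storage capacity," *J. Phys. A*, vol. 29, 1996.

[12] D. Limon, I. Alvarado, T. Alamo, and E. F. Camacho, "MPC for tracking piecewise constant references for constrained linear systems," *Automatica*, vol. 44, 2008.

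[13] A. N. Gorban and I. Y. Tyukin, "Stochastic separation theorems," *Neural Netw.*, vol. 94, 2017.

[14] U. Einmahl, "Extensions of results of Komlós, Major, and Tusnády to the multivariate case," *J. Multivariate Anal.*, vol. 28, 1989.

[15] G. Pólya, "Beitrag zur Verallgemeinerung des Verzerrungssatzes auf mehrfach zusammenhängende Gebiete," *Sitzungsber. Preuss. Akad. Wiss.*, 1928.

[16] K. Mahler, "An application of Jensen's formula to polynomials," *Mathematika*, vol. 7, 1960.

[17] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
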